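\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Sxy}{{\bf\Sigma}_{{\bf x}|{\bf y}}}

\begin{document}

\title{Near-Optimality of Local Rate-Distortion Coding for Remote Gaussian Sources on Trees with Independent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a remote Gaussian source at the root of a tree network. The $L$ nodes hold mutually independent Gaussian measurements, and each sends one message toward the root. The source is either a scalar, or a vector under a covariance distortion constraint to which the nodes contribute with proportional covariance matrices. We approximate the entire rate region, for every tree and every distortion. Any code can be replaced by time sharing among local schemes, in which nodes only drop measurements, forward messages or apply point-to-point Gaussian codes. The replacement multiplies the distortion by at most $1+\epsilon$ and, for a scalar source, adds at most $3\log(1/\epsilon)+15$ nats to each link, whatever the network. With no increase in distortion it adds $O(\log\log L)$ nats, whereas the cut-set bound can be off by a multiple of $\log L$. We finally derive sum-rate formulas that hold outside the high-resolution regime.
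\end{abstract}

\section{Introduction}

\subsection{Notation and Problem Statement}
A network of $L$ nodes forms a tree rooted at a fusion center. The link leaving node $v$ is also called $v$, and $T_v$ is the set consisting of $v$ and its descendants. A source ${\bf x}\in\mathbb{R}^m$ and measurements ${\bf y}_v$ of arbitrary dimensions are zero-mean, jointly Gaussian and i.i.d. in time. Node $v$ maps $n$ samples of ${\bf y}_v$, the messages of its children and possibly private randomness to a message $w_v$ with at most $e^{nR_v}$ values. From the messages that reach it, the fusion center forms an estimate which must satisfy:
\begin{equation}
\label{constraint}
\frac1n\sum_{k=1}^n E\left[({\bf x}_k-\hat{\bf x}_k)({\bf x}_k-\hat{\bf x}_k)^T\right]\preceq{\bf D}.
\end{equation}
The rate region $\mathcal{R}({\bf D})$ is the set of vectors ${\bf R}=(R_v)$ such that $({\bf R},{\bf D})$ is a limit of pairs attained in this way.

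Linear estimation from all the measurements gives:
\begin{equation}
\label{linear}
{\bf x}=\sum_v{\bf s}_v+{\bf n},\qquad {\bf s}_v={\bf C}_v{\bf y}_v,
\end{equation}
where ${\bf n}$ is independent of the measurements and has covariance $\Sxy\prec{\bf D}$. Two assumptions are in force throughout:
\begin{itemize}
\item[(A1)] The measurements ${\bf y}_v$ are mutually independent.
\item[(A2)] The covariance of ${\bf s}_v$ is $\sigma_v^2{\bf K}$, with ${\bf K}\succ{\bf 0}$ and $\sigma_v\ge0$.
\end{itemize}
For $m=1$, (A2) is no restriction. A node with $\sigma_v=0$ is a pure relay.

Logarithms are natural, ${\bf 1}$ is the all-ones vector, and for a number $a$ and a set of nodes $A$ we write:
\begin{equation}
(a)^+\triangleq\max(a,1),\qquad \sigma^2(A)\triangleq\sum_{u\in A}\sigma_u^2 .
\end{equation}
For random blocks of $n$ samples, $\langle{\bf a},{\bf b}\rangle=\frac1nE[{\bf a}^T{\bf b}]$, and $\|{\bf a}\|^2=\langle{\bf a},{\bf a}\rangle$ is called the energy of ${\bf a}$.

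\subsection{Applications}
The model covers an acoustic network in which every microphone picks up a different talker and the fusion center wants a weighted mixture. It also covers the aggregation of a weighted sum of independent readings.

In \cite{zahedi}, following \cite{jan}, it is proposed to price a route through a sensor network by adding up local rate-distortion functions (RDFs), and to select routes by this price. This is justified only if no code designed for the network as a whole is much cheaper. We prove such a guarantee under (A1)--(A2), provided that nodes may also drop measurements, forward messages and share time.

\subsection{Related Work}
For one link, bounds on the remote RDF under (\ref{constraint}) were derived in \cite{zahedi}, and the upper bound was proved tight in \cite{journal}. Hop-by-hop codes for trees appear in \cite{draper,jan}. For two nodes in series, Cuff, Su and El Gamal \cite{cuff} found that forwarding a message is sometimes better than recompressing it. They determined the sum-rate within one bit when the first variance is the smaller one. For cascades, \cite{aguerri} notes that the region is unknown in general, even for independent sources.

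The closest work is that of Yang, Grover and Kar \cite{yang}, on scalar sums of independent Gaussian variables over trees. At distortion $d$, they achieve the sum-rate:
\begin{equation}
\label{R0}
R_0=\frac12\sum_v\log\frac{L\,\sigma^2(T_v)}{d},
\end{equation}
and prove that it is optimal up to a term which vanishes as $d\to0$. Their converse also allows two-way communication, which ours does not. Its correction term, however, grows like $\sum_v d/\sigma_v^2$. It therefore becomes uninformative when the distortion is large compared with the contribution of a single node, as is natural in a large network. The cut-set bound applies at all distortions, but leaves a gap of up to $\frac12\log L$ on each link.

A line of identical nodes is related to streaming computation. Logarithmic memory costs are known, up to constant factors, for the majority of random bits \cite{bgw} and for the estimation of a Gaussian mean \cite{wu}.

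We obtain an additive approximation of the whole region $\mathcal{R}({\bf D})$ under (A1)--(A2). Once a factor $1+\epsilon$ in distortion is allowed, its gap depends only on $\epsilon$ and $m$. Section II collects the tools and defines the local schemes. Section III proves the approximation, Section IV draws consequences from it, and Section V concludes.

\section{Preliminaries and Local Schemes}
We need two classical results. The first combines the Hoeffding decomposition \cite{efron} with the maximal correlation of Gaussian variables \cite{gebelein}.

\begin{theorem}\label{th1}
A zero-mean square-integrable function ${\bf e}$ of finitely many independent variables is an orthogonal sum $\sum_{P\ne\emptyset}{\bf e}_P$. The term ${\bf e}_P$ depends only on the variables in the set $P$, and has zero mean in each of them when the others are fixed. Suppose that one variable is an i.i.d. Gaussian block, and replace it, by conditional expectation, with a noisy Gaussian copy of correlation $\rho$ per sample. The terms then retain these properties, and the energy of each term containing that variable is multiplied by at most $\rho^2$.
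\end{theorem}

The second consists of the innovations theorem \cite{liptser} and Duncan's formula \cite{duncan}.

\begin{theorem}\label{th2}
Let ${\bf g}$ be square-integrable, let ${\bf b}_\tau$ be a standard Brownian motion independent of $({\bf g},w)$, and let ${\bf H}_\tau$ be bounded and deterministic. Put $d{\bf o}_\tau={\bf H}_\tau{\bf g}\,d\tau+d{\bf b}_\tau$ and $\hat{\bf g}_\tau=E[{\bf g}|w,{\bf o}_{[0,\tau]}]$. Then:
\begin{equation}
\label{innov}
d\tilde{\bf b}_\tau={\bf H}_\tau({\bf g}-\hat{\bf g}_\tau)\,d\tau+d{\bf b}_\tau
\end{equation}
defines a standard Brownian motion for the filtration of $(w,{\bf o}_{[0,\tau]})$, and:
\begin{equation}
\label{duncan}
I({\bf g};{\bf o}_{[0,\tau_0]}|w)=\frac12\int_0^{\tau_0}E|{\bf H}_\tau({\bf g}-\hat{\bf g}_\tau)|^2d\tau .
\end{equation}
\end{theorem}

By (\ref{linear}), the task is to estimate ${\bf s}=\sum_v{\bf s}_v$ with error covariance at most ${\bf D}-\Sxy$. As in \cite{zahedi}, we diagonalize two matrices simultaneously, and work in coordinates where:
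\begin{equation}
\label{diag}
{\bf K}={\bf I},\qquad {\bf D}-\Sxy={\rm diag}\{D_i,\ i=1,\dots,m\}.
\end{equation}

A \emph{local scheme} for one component starts from a set $A$ of nodes whose measurements are used. Links $v$ with the same nonempty set $A\cap T_v$ form a directed path. We call it a \emph{chain} $c$ of $A$, and denote the common set by $A_c$. Each chain is given a distortion $\delta_c>0$. The rates and the distortion of the scheme are:
\begin{align}
\label{locrate}
r_v&=\frac12\log\left(\frac{\sigma^2(A_c)}{\delta_c}\right)^+,\quad v\in c,\\
\label{locdist}
d_{\rm loc}&=\sum_{u\notin A}\sigma_u^2+\sum_c\delta_c ,
\end{align}
with $r_v=0$ on links that belong to no chain. Thus each chain pays one point-to-point Gaussian RDF.

Choosing a local scheme for each component and adding the rates gives a point of $\mathbb{R}^L\times\mathbb{R}^m$. Let $\mathcal{C}$ be the closed convex hull of the points that are coordinatewise at least as large as such a point. We define:
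\begin{equation}
\mathcal{R}_{\rm loc}({\bf D})=\{{\bf R}:({\bf R},D_1,\dots,D_m)\in\mathcal{C}\}.
\end{equation}

\section{Main Results}
For $0<\epsilon\le1$, let us define:
\begin{align}
{\bf D}_\epsilon&=\Sxy+(1+\epsilon)({\bf D}-\Sxy)\preceq(1+\epsilon){\bf D},\\
G_\epsilon&=m\left(3\log\frac1\epsilon+4\log m+15\right).
\end{align}

\begin{theorem}\label{main}
Assume (A1)--(A2). For every tree, all $\sigma_v\ge0$ and every ${\bf D}\succ\Sxy$, we have $\mathcal{R}_{\rm loc}({\bf D})\subseteq\mathcal{R}({\bf D})$. Conversely, for every $0<\epsilon\le1$:
\begin{equation}
\label{gap}
{\bf R}\in\mathcal{R}({\bf D})\ \Longrightarrow\ {\bf R}+G_\epsilon{\bf 1}\in\mathcal{R}_{\rm loc}({\bf D}_\epsilon).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The inclusion is an upper bound on the required rates and is shown in Section \ref{upper}. The lower bound (\ref{gap}), which is the new part, is shown in Section \ref{lower}.
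\end{IEEEproof}

\subsection{Upper Bound}
\label{upper}
We apply Gaussian recompression, as in \cite[Sec.~IV]{yang}, at the first node of each chain. The other nodes of the chain forward the message.

The first node adds the reconstructions it has received, and its own ${\bf s}_v$ if $v\in A$. By induction, the resulting block ${\bf a}$ has empirical power tending to some $p\le\sigma^2(A_c)$. The node selects the closest of $\lfloor e^{nr_v}\rfloor$ independent uniform directions, and the reconstruction is given power $p(1-e^{-2r_v})$. By the usual spherical cap estimate, the cosine of the angle tends to $(1-e^{-2r_v})^{1/2}$. Up to a vanishing error, the reconstruction is therefore $(1-e^{-2r_v}){\bf a}$ plus a vector with a uniform direction orthogonal to ${\bf a}$.

All second moments thus converge to those of Gaussian test channels. For these channels the errors of different chains are uncorrelated, with variances $pe^{-2r_v}\le\delta_c$. This attains (\ref{locdist}). The components are coded separately, so their centered errors are uncorrelated. Time sharing gives $\mathcal{R}_{\rm loc}({\bf D})\subseteq\mathcal{R}({\bf D})$.

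\subsection{Lower Bound}
\label{lower}
Fix a code and weights $\lambda_1,\dots,\lambda_m>0$. We will find a mixture of local schemes with rates at most $R_v+G_\epsilon$, whose distortions have weighted sum at most $(1+\epsilon)\sum_i\lambda_iD_i$. This suffices. Indeed, the section of $\mathcal{C}$ at ${\bf R}+G_\epsilon{\bf 1}$ is closed, convex and closed upward, so it then contains $(1+\epsilon)(D_i)$ by separation. Limits of codes are covered since $\mathcal{C}$ is closed.

The proof tracks the Wasserstein distance between a partial estimate and the Gaussian partial sum. Lemma \ref{profile} spreads the rate of a link over resolutions $t$. Lemma \ref{recouple} shows that if a resolution is missing from a link, merging with further useful data reduces this distance. The total reduction is at most the distortion, and Lemma \ref{prune} divides that budget among chains.

\subsubsection{Decomposition of the error}
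Multiply component $i$ by $\sqrt{\lambda_i}$. The data of node $u$ then consist of independent blocks ${\bf s}_{u,i}$ of variance $\lambda_i\sigma_u^2$ per sample, and an independent remainder ${\bf s}_{u,0}$ which includes private randomness. We may take the estimate $\hat{\bf s}$ to be the conditional mean of ${\bf s}$. The error ${\bf e}=\hat{\bf s}-{\bf s}$ then has zero mean and energy $\Delta\le\sum_i\lambda_iD_i$.

Construct a binary tree whose leaves are the nodes. To do so, merge the leaf of each node with the trees of its children, two at a time, and likewise merge the trees that reach the fusion center. Write $T_a$ for the set of leaves below a vertex $a$. Each link $v$ is identified with the vertex whose leaf set is $T_v$. At every merge, put on the left a child $a$ with the larger $\sigma^2(T_a)$, and number the leaves $1,\dots,L$ from left to right.

Finally, add a new root whose right child is a fictitious leaf $L+1$. This leaf has independent Gaussian data with $\sigma_{L+1}^2=\sum_{u\le L}\sigma_u^2$, on which ${\bf e}$ does not depend.

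Expand ${\bf e}=\sum_P{\bf e}_P$ by Theorem \ref{th1}, where $P$ ranges over sets of pairs $(u,i)$. We group the terms in two ways:
\begin{itemize}
\item $d_{u,i}$ is the total energy of the terms whose lexicographically last pair is $(u,i)$.
\item ${\bf f}_a$ is the sum of the terms whose leaves have lowest common ancestor $a$, and $F_a=\|{\bf f}_a\|^2$.
\end{itemize}
Then $\sum_{u,i} d_{u,i}=\sum_aF_a=\Delta$. Define:
\begin{equation}
{\bf h}_a=\sum_{u\in T_a}{\bf s}_u+E[{\bf e}\,|\,\text{data of }T_a].
\end{equation}
For a link $v$, we have ${\bf h}_v=E[\hat{\bf s}\,|\,\text{data of }T_v]$. By (A1), this is a function of $w_v$. In the same way, if $a$ is above $v$, then ${\bf h}_a$ depends on the data of $T_v$ only through $w_v$.

Let $W_a$ be the minimum of $\|{\bf g}_a-{\bf h}_a\|^2$ over all couplings in which ${\bf g}_a$ has the law of $\sum_{u\in T_a}{\bf s}_u$. Put:
\begin{equation}
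\label{gamma}
\gamma_a=F_a+\sum_{b\text{ child of }a}W_b-W_a,\qquad \gamma(O)=\sum_{a\in O}\gamma_a .
\end{equation}
The vector ${\bf f}_a$ has zero mean given the data of either child. Adding independent optimal couplings for the children therefore shows that $\gamma_a\ge0$. At a leaf, the choice ${\bf g}_a={\bf s}_a$ shows the same. Telescoping gives:
\begin{equation}
\label{budget}
\sum_a\gamma_a\le\Delta .
\end{equation}

\subsubsection{The resolutions carried by a link}
Fix a link $v$ with $\sigma^2(T_v)>0$, and put $p_i=\lambda_i\sigma^2(T_v)$. Couple ${\bf g}={\bf g}_v$ with $w_v$ so that $\|{\bf g}-{\bf h}_v\|^2=W_v$. Apply Theorem \ref{th2} with $w=w_v$, where ${\bf H}_\tau$ is the projection on the components with $p_i>1/\tau$. For $t>0$ define:
\begin{equation}
{\bf r}_t=\frac{{\bf g}-\hat{\bf g}_{1/t}}{\sqrt t},\qquad
\bxi_t=\frac{{\bf H}_{1/t}}{\sqrt t}\int_{1/t}^\infty\frac{d\tilde{\bf b}_\tau}{\tau},
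\end{equation}
and $\nu_v(t)=\|{\bf r}_t-\bxi_t\|^2$. The vector $\bxi_t$ is standard Gaussian on the components with $p_i>t$, and is independent of $(w_v,{\bf o}_{[0,1/t]})$. Couplings of this type come from the stochastic proof of Talagrand's inequality \cite{lehec}.

\begin{lemma}\label{profile}
$\int_0^\infty\nu_v(t)\,dt/t\le2R_v+m$.
\end{lemma}

\begin{IEEEproof}
Let $M_i(\tau)$ be the energy of component $i$ of ${\bf g}-\hat{\bf g}_\tau$. Without $w_v$ it would equal $\min(p_i,1/\tau)$. Hence $U_i(\tau)=1/\tau-M_i(\tau)$ is nonnegative for $\tau>1/p_i$. The two versions of (\ref{duncan}), without and with $w_v$, differ by $I(w_v;{\bf o}_{[0,\tau_0]})\le nR_v$, so:
\begin{equation}
\label{U}
\sum_i\int_{1/p_i}^\infty U_i(\tau)\,d\tau\le2R_v .
\end{equation}
Let $\tau_0=1/t>1/p_i$. Component $i$ of ${\bf r}_t$ has energy $\tau_0M_i(\tau_0)$. By (\ref{innov}), its inner product with component $i$ of $\bxi_t$ is $\tau_0\int_{\tau_0}^\infty M_i(\tau)d\tau/\tau$. The contribution of this component to $\nu_v(t)$ is therefore:
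\begin{equation*}
2\tau_0\int_{\tau_0}^\infty U_i(\tau)\frac{d\tau}{\tau}-\tau_0U_i(\tau_0).
\end{equation*}
By Fubini's theorem, its integral against $d\tau_0/\tau_0$ over $\tau_0>1/p_i$ is at most $2\int U_i-\int U_i$. For $t\ge p_i$ the contribution is at most $p_i/t$, which integrates to $1$. Now use (\ref{U}).
\end{IEEEproof}

\subsubsection{Recoupling}
A \emph{probe} of size $\beta>0$ for link $v$ in component $i$ is a pair $(O,B)$ of the following kind. The set $O$ is a connected set of vertices which contains the parent of $v$ but not $v$. The set $B\subseteq O$ consists of leaves, and $\lambda_i\sigma^2(B)\ge\beta$. Moreover, one of two cases holds:
\begin{itemize}
\item[(a)] $B$ lies to the right of $T_v$. We then put $F=0$.
\item[(b)] For some vertex $a$, $B$ lies below its left child and $T_v$ lies below its right child. We then put $F=F_a$.
\end{itemize}
The \emph{cost} of the probe is $\gamma(O)$, and its \emph{defect} is:
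\begin{equation}
\label{defect}
\chi=\frac{\sum_{u\in B}d_{u,i}}{\lambda_i\sigma^2(B)}+\frac{F}{\beta}.
\end{equation}

\begin{lemma}\label{recouple}
Let $J$ be a set of components with $p_i>t$. Suppose that each $i\in J$ has a probe $(O_i,B_i)$ for $v$ of size $\beta$, cost at most $\kappa$ and defect $\chi_i\le1$. Then:
\begin{equation}
\label{key}
\nu_v(t)\ge\sum_{i\in J}(1-\chi_i)-\frac{m(\kappa+4\beta)}{\sqrt{\beta t}} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume $J\ne\emptyset$. The set $O=\bigcup_iO_i$ is connected. Let $a_0$ be its top vertex, and let ${\bf s}_O$ be the sum of ${\bf s}_u$ over the leaves in $O$. Let $N$ be the set of vertices outside $O$, other than $v$, whose parents are in $O$. For $b\in N$, take independent optimal couplings of ${\bf g}_b$ with the data of $T_b$. Define:
\begin{align}
\label{q1}
{\bf q}&={\bf h}_{a_0}-{\bf h}_v-\sum_{b\in N}{\bf g}_b-{\bf s}_O\\
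\label{q2}
&=\sum_{b\in N}({\bf h}_b-{\bf g}_b)+\sum_{a\in O}{\bf f}_a .
\end{align}
By (\ref{q1}), ${\bf q}$ depends on the data of $T_v$ only through $w_v$. The terms of (\ref{q2}) are orthogonal and have zero mean given $w_v$. Hence (\ref{gamma}) gives:
\begin{equation}
\label{tele}
W_v+\|{\bf q}\|^2=W_{a_0}+\gamma(O).
\end{equation}

For $i\in J$ and $u\in B_i$, let $\bzeta_{u,i}$ be a standard Gaussian noisy copy of ${\bf s}_{u,i}$ with squared correlation $\rho_i^2=\beta/(\lambda_i\sigma^2(B_i))$. Leaves with $\sigma_u=0$ are ignored. Let $\bxi$ have components:
\begin{equation*}
\frac{1}{\sqrt{\sigma^2(B_i)}}\sum_{u\in B_i}\sigma_u\bzeta_{u,i},\qquad i\in J,
\end{equation*}
and let its other components be zero. Then $\bxi$ is standard Gaussian on $J$, and ${\bf s}_O-\sqrt\beta\,\bxi$ is independent of $\bxi$. We claim that $\bar{\bf q}=E[{\bf q}|w_v,\bxi]$ satisfies:
\begin{equation}
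\label{qbar}
\|\bar{\bf q}\|^2\le\beta\sum_{i\in J}\chi_i .
\end{equation}

To see this, condition (\ref{q2}) on the data of $T_v$ and all the $\bzeta_{u,i}$, which gives at least as much energy. The first sum vanishes. A term ${\bf e}_P$ of the second sum survives only if each of its pairs $(u,i)$ with $u\notin T_v$ has $i\in J$ and $u\in B_i$, and it has at least one such pair. By Theorem \ref{th1} the surviving terms are orthogonal. There are two possibilities:
\begin{itemize}
\item The last pair of $P$ is $(u,i)$ with $u\in B_i$. The term is counted in $d_{u,i}$, and its energy is multiplied by at most $\rho_i^2$.
\item The last leaf of $P$ is in $T_v$. Its first leaf then belongs to a probe of type (b), and the term is counted in the $F_a$ of that probe.
\end{itemize}
Comparison with (\ref{defect}) proves (\ref{qbar}).

We now change the coupling. Start from $(w_v,{\bf g},{\bf o})$ as in Lemma \ref{profile}, and let $\bxi$ be the restriction of $\bxi_t$ to $J$. Using fresh randomness, draw the data of the leaves in $O$ from their conditional law given $\bxi$. Draw the couplings for $N$ independently. Since $\bxi_t$ is independent of $w_v$, the joint law of $w_v$, $\bxi$ and the variables just drawn is unchanged. In particular, (\ref{tele}), (\ref{qbar}) and the law of ${\bf h}_{a_0}$ are preserved. This way of feeding a residual into the next input resembles posterior matching \cite{pm}.

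With $\bxi'$ an independent copy of $\bxi$, the vector
\begin{equation*}
{\bf g}'={\bf g}+\sum_{b\in N}{\bf g}_b+({\bf s}_O-\sqrt\beta\,\bxi)+\sqrt\beta\,\bxi'
\end{equation*}
is a sum of independent Gaussian vectors, and has the law required of ${\bf g}_{a_0}$. Put ${\bf k}=\bxi+\bar{\bf q}/\sqrt\beta$. Expanding $W_{a_0}\le\|{\bf g}'-{\bf h}_{a_0}\|^2$ and using (\ref{tele}), we obtain:
\begin{align}
2\sqrt\beta\,\langle{\bf g}-{\bf h}_v,{\bf k}\rangle
&\le\gamma(O)+2\beta|J|+2\sqrt\beta\,\langle\bxi,\bar{\bf q}\rangle\nonumber\\
\label{up}
&\le m(\kappa+4\beta),
\end{align}
where (\ref{up}) uses (\ref{qbar}), $\chi_i\le1$ and the Cauchy--Schwarz inequality.

The vector ${\bf k}$ is a function of $(w_v,\bxi)$ with zero mean given $w_v$. It is thus orthogonal to all functions of $(w_v,{\bf o}_{[0,1/t]})$, so the left side of (\ref{up}) equals $2\sqrt{\beta t}\,\langle{\bf r}_t,{\bf k}\rangle$. On the other hand:
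\begin{align}
\label{hilbert}
2\langle{\bf r}_t,{\bf k}\rangle&\ge\|\bxi_t\|^2-\|\bxi_t-{\bf r}_t\|^2-\|\bxi_t-{\bf k}\|^2\\
\label{down}
&=|J|-\nu_v(t)-\|\bar{\bf q}\|^2/\beta,
\end{align}
where (\ref{hilbert}) restates $\|{\bf r}_t+{\bf k}-\bxi_t\|^2\ge0$, and (\ref{down}) holds because $\bxi_t-\bxi$ is independent of $\bar{\bf q}$. Combining (\ref{qbar}), (\ref{up}) and (\ref{down}) gives (\ref{key}).
\end{IEEEproof}

\subsubsection{Choice of the chains}
Let $\eta=\epsilon/(36m)$. For a component $i$ and a threshold $\phi\in(0,1)$, define:
\begin{equation}
\label{S}
S=\{u\le L:\ \sigma_u>0,\ d_{u,i}\le\phi\lambda_i\sigma_u^2\}.
\end{equation}
For a set of leaves $B$, put $\alpha(B)=\lambda_i\sigma^2(B\cap(S\cup\{L+1\}))$. Let $\omega=\lambda_i\sigma^2(\{1,\dots,L\}\setminus S)$ be the variance excluded by the threshold.

\begin{lemma}\label{prune}
There are a set $A\subseteq S$ and numbers $\Gamma_c\ge0$ for its chains, depending on $\phi$ only through $S$, such that:
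\begin{equation}
\label{sums}
\alpha(S\setminus A)\le6\eta\Delta,\qquad\sum_c\Gamma_c\le7\Delta+18\omega .
\end{equation}
Moreover, if $v\in c$, $\beta>0$ and $\Gamma_c\le\beta\le\alpha(T_v)/2$, then $v$ has a probe in component $i$ of size $\beta$, cost at most $2\beta/\eta$ and defect at most $\phi+\Gamma_c/\beta$.
\end{lemma}

\begin{IEEEproof}
Let $\pi_j$ be the path from leaf $j$ to leaf $j+1$, endpoints included. For $j\le k$, put $\ell(j,k)=\sum_{j\le l<k}\gamma(\pi_l)$. Each vertex lies on at most three of these paths, so $\ell(1,L+1)\le3\Delta$ by (\ref{budget}). Let $A$ consist of the leaves $j\in S$ for which:
\begin{align}
\label{right}
\alpha([j,k))&\ge\eta\,\ell(j,k)\quad\text{for all }k>j,\\
\label{left}
\alpha((k,j])&\ge\eta\,\ell(k,j)\quad\text{for all }k<j.
\end{align}
Take the leftmost leaf of $S$ that violates (\ref{right}), remove a violating interval $[j,k)$, and repeat from $k$. The removed intervals are disjoint and cover all violators, and their total weight is at most $3\eta\Delta$. The same holds for (\ref{left}), which proves the first part of (\ref{sums}).

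For a chain $c$, let $b$ be the highest vertex with $T_b\cap(A\cup\{L+1\})=A_c$. Let $a$ be its parent and $b'$ its sibling. Different chains have different vertices $b$, and $T_v\subseteq T_b$ for $v\in c$. The vertex $a$ is the lowest common ancestor of exactly one pair $j<j'$ of consecutive elements of $A\cup\{L+1\}$.

\emph{Suppose that $b$ is the left child.} Then $j\in T_v$, and we put $\Gamma_c=\ell(j,j')$. Let $k\ge j'$ be the smallest index with $\alpha([j',k])\ge\beta$. It exists because of the fictitious leaf. Either $k=j'$, or (\ref{right}) gives $\ell(j',k)\le\beta/\eta$. Let $B=[j',k]\cap(S\cup\{L+1\})$, and let $O$ be $\pi_j\cup\dots\cup\pi_{k-1}$ with the subtree of $v$ removed. This is a probe of type (a), with cost at most $\Gamma_c+\beta/\eta\le2\beta/\eta$ and defect at most $\phi$.

\emph{Suppose that $b$ is the right child.} Then $j'\in T_v$. Call $a$ \emph{unbalanced} if $\alpha(T_b)>2\alpha(T_{b'})$. We put $\Gamma_c=\ell(j,j')+F_a$, and add $\alpha(T_b)$ to it if $a$ is unbalanced. In the unbalanced case no $\beta$ meets the hypothesis. Otherwise $\beta\le\alpha(T_{b'})$, and we let $k\le j$ be the largest index with $\alpha(T_{b'}\cap[k,L])\ge\beta$. Either $k=j$, or (\ref{left}) gives $\ell(k,j)\le\beta/\eta$. Let $B=S\cap T_{b'}\cap[k,L]$, and let $O$ be $\pi_k\cup\dots\cup\pi_{j'-1}$ with the subtree of $v$ removed. This is a probe of type (b), with cost at most $2\beta/\eta$ and defect at most $\phi+F_a/\beta$.

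It remains to sum the $\Gamma_c$. Each pair $(j,j')$ serves at most two chains, and each $F_a$ at most one. These terms contribute at most $7\Delta$. For the unbalanced vertices, write $\alpha_a=\alpha(T_a)$ and $s_a=\lambda_i\sigma^2(T_a)$, and let $b(a)$ be the right child of $a$. The chain rule for relative entropy, applied to the merges of the $L$ real leaves, gives:
\begin{equation*}
\sum_a\alpha_a\,{\rm kl}\!\left(\frac{\alpha_{b(a)}}{\alpha_a}\Big\|\frac{s_{b(a)}}{s_a}\right)
=\alpha(S)\log\frac{\alpha(S)+\omega}{\alpha(S)}\le\omega,
\end{equation*}
where ${\rm kl}$ is the binary divergence and terms with $\alpha_a=0$ are omitted. At an unbalanced vertex the first argument exceeds $2/3$. The second is at most $1/2$, because the larger variance was put on the left. By Pinsker's inequality the divergence is at least $1/18$, so these vertices contribute at most $18\omega$.
\end{IEEEproof}

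\subsubsection{The mixture of local schemes}
Draw $\phi$ uniformly from $(0,1/(1+2\eta))$. In each component, use the local scheme with the set $A$ of Lemma \ref{prune} and $\delta_c=\eta\Gamma_c$. Only finitely many schemes occur. We now attach the index $i$ to $\alpha$ and $\omega$.

By (\ref{S}), a leaf with $\sigma_u>0$ is excluded in component $i$ with probability at most $(1+2\eta)d_{u,i}/(\lambda_i\sigma_u^2)$. Hence $\sum_iE_\phi[\omega_i]\le(1+2\eta)\Delta$. By (\ref{locdist}) and (\ref{sums}), the weighted distortion of the mixture is at most:
\begin{equation}
\label{finaldist}
\big[(1+18\eta)(1+2\eta)+13m\eta\big]\Delta\le(1+\epsilon)\Delta .
\end{equation}

To bound the rates, fix a link $v$. If $v$ lies on a chain $c$ for the pair $(i,\phi)$, define:
\begin{equation}
\label{tphi}
t_i(\phi)=\frac{36m^2\Gamma_c}{\eta^5\phi^3}=\frac{36m^2}{\eta^6\phi^3}\,\delta_c ,
\end{equation}
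and otherwise let $t_i(\phi)=\infty$. For $t>0$, let $\Phi_i(t)$ be the set of thresholds with $t_i(\phi)\le t<\alpha_i(T_v)$. Let $J$ be the set of components for which $\Phi_i(t)$ is nonempty. If $J\neq\emptyset$, pick any $\phi_i\in\Phi_i(t)$ for $i\in J$, and put:
\begin{equation*}
\beta=t\left(\frac{\eta^2\max_{i\in J}\phi_i}{6m}\right)^2 .
\end{equation*}
For each $i\in J$, at the threshold $\phi_i$, we have $\Gamma_c\le\eta\phi_i\beta$ and $\beta\le\alpha_i(T_v)/2$. Lemma \ref{prune} then supplies probes of cost at most $2\beta/\eta$ and defect at most $(1+\eta)\phi_i\le1$. The last term of (\ref{key}) is at most $(6m/\eta)\sqrt{\beta/t}=\eta\max_i\phi_i$. Therefore:
\begin{equation*}
\nu_v(t)\ge\sum_{i\in J}\big(1-(1+2\eta)\phi_i\big).
\end{equation*}
Letting $\phi_i$ approach $\inf\Phi_i(t)$ gives $\nu_v(t)\ge\sum_i\Pr[\phi\in\Phi_i(t)]$, which is also true if $J$ is empty. We integrate against $dt/t$ and apply Lemma \ref{profile}:
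\begin{equation}
\label{integrated}
\sum_iE_\phi\log\left(\frac{\alpha_i(T_v)}{t_i(\phi)}\right)^+\le2R_v+m .
\end{equation}
In particular, $\delta_c>0$ almost surely. Since $A\subseteq S$, it follows from (\ref{locrate}), (\ref{tphi}) and (\ref{integrated}) that the rate of the mixture on link $v$ is at most:
\begin{equation*}
R_v+\frac m2+\frac m2E_\phi\log\frac{36m^2}{\eta^6\phi^3}\le R_v+G_\epsilon,
\end{equation*}
where we used $E_\phi\log(1/\phi)=1+\log(1+2\eta)$. Links with $\sigma^2(T_v)=0$ have rate zero. Together with (\ref{finaldist}), this establishes (\ref{gap}).

\section{Special Cases}
We keep (A1)--(A2) in this section. We first remove the loss in distortion, and then relate Theorem \ref{main} to (\ref{R0}) and to the cut-set bound. The latter is obtained by giving the fusion center all the data outside $T_v$:
\begin{equation}
\label{cut}
R_v\ge\frac12\sum_{i=1}^m\log\left(\frac{\sigma^2(T_v)}{D_i}\right)^+ .
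\end{equation}

\begin{corollary}\label{exact}
If ${\bf R}\in\mathcal{R}({\bf D})$, then ${\bf R}+G{\bf 1}\in\mathcal{R}_{\rm loc}({\bf D})$, where $G=m(3\log\log(eL)+4\log m+18)$.
\end{corollary}

\begin{IEEEproof}
Consider the local schemes that use all nodes, with $\delta_c=D_i/(2L)$. Their distortions are at most $D_i/2$. By (\ref{cut}), their total rate on link $v$ is at most $R_v+\frac m2\log(2L)$. Mix this point, with weight $2\epsilon$, with the point given by (\ref{gap}). The distortions are multiplied by $(1-2\epsilon)(1+\epsilon)+\epsilon\le1$, and the rates exceed $R_v$ by at most $G_\epsilon+\epsilon m\log(2L)$. Take $\epsilon=1/(2\log(eL))$.
\end{IEEEproof}

From here on $m=1$, and $d=D_1$ is the distortion in excess of $\Sxy$. The next corollary prices a route when link $v$ costs $\mu_v>0$ per nat. Let $\mu_c=\sum_{v\in c}\mu_v$. Let $\psi(\mu,p)=p$ if $2p\le\mu$, and $\psi(\mu,p)=\frac\mu2(1+\log\frac{2p}{\mu})$ otherwise.

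\begin{corollary}
The infimum of $d+\sum_v\mu_vR_v$ over all codes lies between $\Lambda-G\sum_v\mu_v$ and $\Lambda$, where:
\begin{equation}
\Lambda=\min_A\Big[\sum_{u\notin A}\sigma_u^2+\sum_c\psi\big(\mu_c,\sigma^2(A_c)\big)\Big].
\end{equation}
\end{corollary}

\begin{IEEEproof}
Optimizing each $\delta_c$ in (\ref{locrate})--(\ref{locdist}) shows that $\Lambda$ is the infimum over $\mathcal{C}$. Apply Theorem \ref{main} and Corollary \ref{exact}.
\end{IEEEproof}

\begin{proposition}\label{trees}
Let all $\sigma_v=1$ and $0<d\le L$. On every tree, the minimum sum-rate lies between $R_0-17L-2d\log L$ and $R_0$.
\end{proposition}

\begin{IEEEproof}
Using all nodes with $\delta_c=d/L$ achieves $R_0$. Now consider any local scheme, and let $k=L-|A|$. Deleting one node from $A$ lowers $\sum_{v\in A}\log|A\cap T_v|$ by at most $2\log L$. Indeed, its own term is at most $\log L$, and its ancestors in $A$ have distinct counts, so their losses add up to at most $\log L$. Every node of $A$ starts its own chain, and $\log(1/\delta)\ge\log(L/d)-\delta L/d$. Hence:
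\begin{align*}
\sum_vr_v&\ge R_0-k\log L-\frac k2\log\frac Ld-\frac{L}{2d}\sum_c\delta_c\\
&\ge R_0-\Big(\log L+\frac Ld\Big)d_{\rm loc}.
\end{align*}
This linear inequality extends to $\mathcal{C}$. Apply (\ref{gap}) with $\epsilon=1$.
\end{IEEEproof}

For unit variances, the high-resolution formula (\ref{R0}) thus remains accurate to a constant per link up to $d=L/\log L$. In that range, and to that accuracy, the best routing tree is one that minimizes $\prod_v|T_v|$. At distortions proportional to $L$, the formula can fail in its leading term.

\begin{proposition}\label{line}
Let the tree be a line with all $\sigma_v=1$, and let $d=\theta L$ for a fixed $\theta\in(0,1)$. As $L\to\infty$, the minimum average link rate and the minimum common link rate both equal:
\begin{equation}
\label{linerate}
\frac{1-\theta}{2}\log L+O(\log\log L).
\end{equation}
\end{proposition}

\begin{IEEEproof}
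Let $L\ge3$. For a local scheme with $|A|=f$, the inequalities $\log f!\ge f\log f-f$, $\log\delta\le\delta-1$ and $f\log(L/f)\le L$ give:
\begin{equation*}
2\sum_vr_v\ge f\log f-\sum_c\delta_c\ge(L-d_{\rm loc})\log L-L .
\end{equation*}
This extends to $\mathcal{C}$, and Corollary \ref{exact} gives the lower bound. For the upper bound, use all nodes with $\delta_c=1/\log L$ during a fraction $(1-\theta)/(1-1/\log L)$ of the time, and no node otherwise. The distortion is $\theta L$, and every link rate is bounded by (\ref{linerate}).
\end{IEEEproof}

In this example, (\ref{cut}) demands at most $\frac12\log(1/\theta)$ per link, while $R_0/L=\frac12\log L+O(1)$. Both miss the optimum by a multiple of $\log L$.

\section{Conclusions}
For independent Gaussian measurements with proportional contributions, we approximated the rate region of one-way remote source coding on every tree and under every covariance distortion constraint. Local RDFs, combined with dropping, forwarding and time sharing, are optimal up to a factor $1+\epsilon$ in distortion and a rate gap that does not depend on the network. We did not optimize the constants, and they improve numerically on the gap $\frac12\log L$ only for very large networks. We leave open whether the gap at unchanged distortion can be made independent of $L$. Correlated measurements, nonproportional covariance matrices and two-way communication are also not covered by our proof.

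\end{document}
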